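\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\G}{\mathcal{G}}
\newcommand{\init}{\mathit{in}}
\newcommand{\AP}{\mathsf{AP}}
\newcommand{\lab}{\mathcal{L}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\List}{\mathrm{List}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\prog}{\mathrm{prog}}
\newcommand{\ag}{\mathrm{ag}}
\newcommand{\Show}{\mathsf{Show}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\Echo}{\mathsf{Echo}}
\newcommand{\Valid}{\mathcal{V}}
\newcommand{\Fam}{\mathcal{F}}
\newcommand{\Cert}{\mathcal{C}}
\newcommand{\FF}{\mathbb{F}}

\begin{document}
\title{The Complexity of Approximate Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many of $k$ coverage goals a tester can be sure to meet in a
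non-deterministic system of size $n$. Computing this number exactly is known
to be PSPACE-hard. We consider approximating it within a constant factor
$\alpha\geq 1$, and give matching bounds that depend on the integer part
$d=\lfloor\alpha\rfloor$. The problem can be solved in co-nondeterministic time
$n^{O(k^{1/d})}$. Conversely, for every $\delta>0$, quantified Boolean formulas
with $N$ variables reduce to it in polynomial time with only $O(N^{d+\delta})$
goals. Hence the problem is PSPACE-complete, and the exponents $1/d$ and $d$ are
both optimal, unless quantified Boolean formulas of length $N$ can be decided in
nondeterministic time $2^{O(N^{1-\gamma})}$ for some $\gamma>0$. For memory the
same exponent is optimal unconditionally: if the optimal coverage is $m$, then
$\Theta(m^{1/d}\log n)$ bits are sufficient, and in the worst case necessary, for
the system to hold the coverage to $\alpha m$.
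\end{abstract}

\section{Introduction}

The quality of a test is usually judged by the number of \emph{coverage goals}
that it meets. When the system under test is non-deterministic, this number
depends on the choices of the system as well as on the inputs. Testing is then a
game on a graph whose vertices are labeled by goals, and the \emph{value} of the
game is the number of goals that the tester can meet against every behavior of
the system. Chatterjee, de Alfaro and Majumdar~\cite{CdAM} proved that comparing
the value with a threshold is PSPACE-complete. They also gave an algorithm that
is linear in the size $n$ of the game and exponential in the number $k$ of
goals. In this paper we ask how much of this complexity remains when the value
is needed only up to a factor $\alpha$.

The answer depends on $d=\lfloor\alpha\rfloor$. We first show that if the value
is at most $m$, then there is a certificate of size $n^{O(dm^{1/d})}$ proving
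that it is at most $dm$. For constant $\alpha$, the approximate problem can
therefore be solved in co-nondeterministic time $n^{O(k^{1/d})}$.

Our main result is a matching reduction. For all constants $\alpha\geq1$ and
$\delta>0$, we turn a quantified Boolean formula (QBF) with $N$ variables, in
polynomial time, into an acyclic game with $O(N^{d+\delta})$ goals and a
threshold $m$. The value is at most $m$ if the formula is false, and more than
$\alpha m$ if it is true. The case $\alpha=1$ already gives the
PSPACE-hardness theorem of~\cite{CdAM}. Suppose now that for no $\gamma>0$ can
QBFs of length $N$ be decided in nondeterministic time $2^{O(N^{1-\gamma})}$.
Then the two results determine the least $e$ for which the problem can be
solved in co-nondeterministic time $2^{k^{e}(\log n)^{O(1)}}$:
\[
\begin{array}{c|ccccc}
\text{factor }\alpha & [1,2) & [2,3) & [3,4) & \cdots & [d,d+1)\\ \hline
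\text{exponent }e & 1 & 1/2 & 1/3 & \cdots & 1/d
\end{array}
\]
In this sense, approximation within $1.99$ is as hard as the exact problem,
while approximation within $2$ is much easier to certify.

We then consider the memory that the system needs in order to play within a
factor $\alpha$ of the value $m$. We prove, without any assumption, that it is
$\Theta(m^{1/d}\log n)$ bits in the worst case. Finally, we extend the
certificates and the reduction to coverage in bounded time, where the reduction
applies even to systems that can be re-initialized.

Earlier work on these games concerns exact values. Fijalkow and Horn~\cite{FH}
studied the problem of meeting all goals, and showed that the system may need
$\binom{k}{\lfloor k/2\rfloor}$ memory states. Bose et al.~\cite{Bose} showed
that the threshold problem is PSPACE-hard even if each goal labels at most two
vertices. Wang et al.~\cite{Wang} showed that it is coNP-complete if the goals
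are the vertices themselves. PSPACE-hardness for \emph{some} factor $\alpha>1$
follows by combining the reduction of~\cite{CdAM} with the probabilistically
checkable debates of Condon et al.~\cite{CFLS}, which Drucker~\cite{Drucker}
shortened to quasi-linear length. When the tester makes all the choices, the
recursive greedy algorithm of Chekuri and P\'al~\cite{CP} gives a logarithmic
approximation in quasi-polynomial time, and hardness for related one-player
problems comes from the recursive construction of Halperin and
Krauthgamer~\cite{HK}. Our certificates were suggested by the former, and our
reduction shares its nested form with the latter. Other borrowed ideas are
credited where they are used. We do not use the PCP theorem; the reduction
relies on one external result, the existence of explicit lossless
expanders~\cite{CRVW}.

\section{Definitions}

In this section we recall the games of~\cite{CdAM} and define the approximate
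coverage problem. Logarithms are binary, and $[r]=\{1,\ldots,r\}$.

\begin{definition}[Labeled game graphs]
A \emph{labeled game graph} $\G=((V,E),(V_1,V_2),v_{\init},\AP,\lab)$ is given by
a finite directed graph $(V,E)$ without dead ends, a partition of $V$ into the
vertices $V_1$ of player~1 (the tester) and $V_2$ of player~2 (the system), an
initial vertex $v_{\init}$, a finite set $\AP$ of propositions (the goals), and a
labeling $\lab:V\to2^{\AP}$.
\end{definition}

We write $k=|\AP|$, and $n\geq|V|+|E|+k$ for the size of the description of
$\G$. The game is \emph{acyclic} if its only cycle is the self-loop of a sink.

\medskip\noindent{\bf Plays, strategies and values.}
A \emph{play} is an infinite path, starting at $v_{\init}$ unless stated
otherwise, in which the owner of each vertex chooses the next one. A
\emph{strategy} makes the choices of a player as a function of the history. It
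has $M$ \emph{memory states}, or $\log M$ bits of memory, if its choices depend
only on the current vertex and on the state of an $M$-state deterministic
automaton reading the play. A play $\omega$ \emph{covers} the union
$\lab(\omega)$ of the labels of its vertices. The \emph{value} $\val(\G)$ is the
largest number of propositions that player~1 can force the play to cover. Since
safety games on $V\times2^{\AP}$ are determined, $\val(\G)\leq m$ iff player~2
can ensure $|\lab(\omega)|\leq m$.

\medskip\noindent{\bf The approximate coverage problem.}
Let $\alpha\geq1$. An instance of the \emph{$\alpha$-approximate coverage
problem} is a game $\G$ and an integer $m\geq1$. The answer is ``Yes'' if
$\val(\G)>\alpha m$ and ``No'' if $\val(\G)\leq m$; one of the two is promised to
hold. For $\alpha=1$ this is the maximal coverage problem of~\cite{CdAM}, with
threshold $m+1$. A \emph{co-nondeterministic} algorithm for the problem is a
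nondeterministic algorithm that has an accepting run on every ``No'' instance
and on no ``Yes'' instance.

\medskip\noindent{\bf Formulas and circuits.}
A QBF is a closed prenex formula whose matrix is an arbitrary Boolean formula.
A \emph{monotone circuit} is built from variables and constants by AND and OR
gates. We identify an assignment with the set of variables that it makes true.

\medskip\noindent{\bf Gadgets.}
A \emph{gadget} is a piece of a game graph without cycles, with one entry and
one exit, in which all maximal paths from the entry end at the exit. Such a path
is a \emph{traversal}. A gadget can be substituted for a vertex with a single
successor, and it becomes an acyclic game when an unlabeled sink is attached to
its exit. Vertices are unlabeled unless stated otherwise.

\section{The Complexity of the Approximate Coverage Problem}

In subsection~\ref{sec:cert} we prove the upper bound. In
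subsections~\ref{sec:debate} and~\ref{sec:sel} we develop two tools, and in
subsection~\ref{sec:red} we use them to prove the lower bound.

\subsection{Certificates}\label{sec:cert}

To play optimally, it is enough for player~2 to remember the set of propositions
covered so far. We let him replace the recent part of this set, from time to
time, by a canonical set of the same size. This reduces the number of sets that
can occur, but he has to pay for the substitutes as well. The replacements are
scheduled by the following tree, which underlies the binomial transform of
Bentley and Saxe~\cite{BS}. A node counts as its own ancestor.

\begin{lemma}\label{lem:tree}
Let $D,d\geq0$ and $M=\binom{D+d}{d}$. There is a tree on $\{0,\ldots,M-1\}$
with root $0$ and depth at most $D$, whose parent function $a$ satisfies the
following assertions.
\begin{enumerate}
\item For every $t\geq1$ we have $a(t)<t$, and $a(t)$ is an ancestor of $t-1$.
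\item Every integer lies in at most $d$ of the intervals $(a(t),t]$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $D=0$ or $d=0$, take a single node. Otherwise let $M'=\binom{D+d-1}{d-1}$.
Put the tree for $(D,d-1)$ on $\{0,\ldots,M'-1\}$, put a shifted copy of the tree
for $(D-1,d)$ on $\{M',\ldots,M-1\}$, and set $a(M')=0$. The depth bound and the
first assertion are immediate. The intervals of the second tree are disjoint
from those of the first and from the new interval $(0,M']$. This gives the
second assertion.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $m,d,D\geq1$ be integers with $m<\binom{D+d}{d}$; for instance,
$D=\lceil dm^{1/d}\rceil$.
\begin{enumerate}
\item There is a nondeterministic algorithm with running time $n^{O(D)}$ that
accepts $\G$ if $\val(\G)\leq m$ and does not accept $\G$ if $\val(\G)>dm$.
\item If $\val(\G)\leq m$, then player~2 has a strategy with at most
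$(m+1)|V|^D$ memory states under which every play covers at most $dm$
propositions.
\end{enumerate}
In particular, for constant $\alpha\geq1$ and $d=\lfloor\alpha\rfloor$, the
$\alpha$-approximate coverage problem can be solved in co-nondeterministic time
$n^{O(k^{1/d})}$.
\end{theorem}
\begin{proof}
The choice $D=\lceil dm^{1/d}\rceil$ is allowed since
$\binom{D+d}{d}\geq(1+D/d)^d>m$.

A \emph{certificate} consists of integers $c_0,\ldots,c_m$ with
$t\leq c_t\leq dm$, and a set $\Cert$ of pairs $(v,S)$ with
$\lab(v)\subseteq S\subseteq\AP$ and $|S|\leq m$. It must contain a pair of the
form $(v_{\init},S)$. Moreover, if $(v,S)\in\Cert$, then for every successor $u$
of $v$ (if $v\in V_1$), or for some successor $u$ (if $v\in V_2$), there must be
$(u,S')\in\Cert$ with
\begin{equation}\label{eq:step}
|S'\setminus S|\leq c_{|S'|}-c_{|S|}.
\end{equation}
We prove soundness and completeness in turn.
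\begin{enumerate}
\item \emph{A certificate implies $\val(\G)\leq dm$.}
Player~2 follows the certificate, keeping the set $S$ as his memory. If
$S_0,\ldots,S_j$ are the sets along a prefix of a play, then the prefix covers
only propositions in their union. By~\eqref{eq:step}, the union has size at most
$|S_0|+c_{|S_j|}-c_{|S_0|}\leq dm$.

\item \emph{If $\val(\G)\leq m$, there is a small certificate.}
Take the tree of Lemma~\ref{lem:tree} and put $c_t=\sum_{i=1}^t(i-a(i))$. The
lemma gives $t\leq c_t\leq dt$. Call a pair $(v,S)$ \emph{safe} if player~2 can
ensure $|S\cup\lab(\omega)|\leq m$ for the plays $\omega$ from $v$.

We define families $\Fam_t$ of $t$-element sets for $0\leq t\leq m$. Let
$\Fam_0=\{\emptyset\}$. For $t\geq1$, consider each $B\in\Fam_{a(t)}$ and
$u\in V$. If there is a $t$-element set $S\supseteq B$ with $(u,S)$ safe, choose
one, call it $S(B,u,t)$, and put it in $\Fam_t$. Then $|\Fam_t|\leq|V|^D$, and
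every member of $\Fam_t$ contains a member of $\Fam_i$ for each ancestor $i$ of
$t$. Let $\Cert$ consist of the safe pairs $(v,S)$ with
$\lab(v)\subseteq S\in\bigcup_t\Fam_t$.

Suppose that $(u,S)$ is safe, $S\in\Fam_{t-1}$, and $p\in\lab(u)\setminus S$.
Then $(u,S\cup\{p\})$ is safe, so $t\leq m$. As $a(t)$ is an ancestor of $t-1$,
the set $S$ contains some $B\in\Fam_{a(t)}$. Hence $S^+=S(B,u,t)$ is defined,
$(u,S^+)$ is safe, and
\[
|S^+\setminus S|\leq|S^+\setminus B|=t-a(t)=c_t-c_{t-1}.
\]
Repeat this replacement until the set contains $\lab(u)$. The process stops,
because the size grows each time and never exceeds $m$. Thus every safe pair
$(u,S)$ with $S\in\bigcup_t\Fam_t$ leads to a pair $(u,S')\in\Cert$
satisfying~\eqref{eq:step}.

The pair $(v_{\init},\emptyset)$ is safe. If $(v,S)\in\Cert$, then $(u,S)$ is safe
for every successor $u$ if $v\in V_1$, and for some successor if $v\in V_2$. So
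we have a certificate, and it uses at most $(m+1)|V|^D$ sets.
\end{enumerate}
The second claim of the theorem follows. For the first, the algorithm accepts at
once if $dm\geq k$. Otherwise $m<k$, and it guesses and checks a certificate with
at most $(m+1)|V|^{D+1}$ pairs.
\end{proof}

\subsection{Debates with a large distance}\label{sec:debate}

A \emph{writer} for $\Sigma^\rho$ is a gadget in which some vertices, each with a
single successor, are marked by pairs $(i,a)\in[\rho]\times\Sigma$, so that every
traversal meets exactly one mark with first component $i$, for each $i$. A
traversal thus \emph{writes} a word in $\Sigma^\rho$.

We need a writer in which the players debate a QBF, and whose output cannot be
made favorable to player~2 without changing nearly all of it. The use of
interactive coding in debates is due to Drucker~\cite{Drucker}. We hash
transcripts as in~\cite{Schulman} and describe moves by pointers as
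in~\cite{BR}. The regime in which most symbols may be changed is that of list
decoding for interactive protocols~\cite{BE,GH}. We give a direct proof of the
form that we need.

\begin{lemma}\label{lem:debate}
Fix an integer $\kappa\geq4$. Given a QBF $\Phi$ with $N\geq2$ variables, one can
construct in polynomial time a writer for $\Sigma^\rho$, where
$2\leq|\Sigma|=O(\log N)$ and $N\leq\rho=O(N\log N)$, and a circuit recognizing a
non-empty set $\Valid\subseteq\Sigma^\rho$, such that the following assertions
hold.
\begin{enumerate}
\item If $\Phi$ is false, player~2 can ensure that the written word is in
$\Valid$.
\item If $\Phi$ is true, player~1 can ensure that the written word differs from
every word of $\Valid$ in at least $(1-3/\kappa)\rho$ places.
\end{enumerate}
\end{lemma}
\begin{proof}
Adding dummy variables, write
$\Phi=\exists x_1\forall y_1\cdots\exists x_N\forall y_N.\,\varphi$. A
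\emph{position} of depth $j$ assigns values to $x_1,y_1,\ldots,x_j,y_j$. It is
\emph{good} if the remaining formula is true. Let $r=\kappa N$ and
$\lambda=(5r)^\kappa$. The proof has four parts.
\begin{enumerate}
\item \emph{Transcripts and records.}
A \emph{move} is a triple $(p,e,b)\in\{0,\ldots,r-1\}\times\{0,1\}^2$, and a
\emph{transcript} is a sequence $f=f_1\cdots f_t$ of $t\leq r$ moves. It defines
positions $\pos_0,\ldots,\pos_t$, of which $\pos_0$ is empty. If $f_i=(p,e,b)$,
where $p<i$ and $\pos_p$ has depth less than $N$, then $\pos_i$ extends $\pos_p$
by the values $e,b$. Otherwise $\pos_i$ is empty. The transcript is \emph{won}
if one of its positions has depth $N$ and satisfies $\varphi$.

Let $F$ be a prime field with $r\lambda^2\leq|F|\leq2r\lambda^2$. Identify the
$4r$ moves with distinct elements of $F$, and put $H_s(f)=\sum_if_is^{i-1}$ for
$s\in F$. Two distinct transcripts of the same length have the same value of
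$H_s$ for at most a fraction $1/\lambda^2$ of all $s$.

The debate has $r$ rounds. In round $t$, player~1 chooses $s_t\in F$, player~2
chooses $h_t\in F$, player~1 chooses $p_t$ and $e_t$, and player~2 chooses $b_t$.
The \emph{symbol} of the round is $z_t=(s_t,h_t,c_t)$, where
$c_t=(p_t,e_t,b_t)$. The set $Z$ of symbols has size $N^{O(\kappa)}$. A
\emph{record} $z\in Z^r$ is \emph{valid} if $h_t=H_{s_t}(c_1\cdots c_{t-1})$ for
all $t$ and $c_1\cdots c_r$ is not won. Valid records exist, since all $p_t$ can
be $0$.

\item \emph{If $\Phi$ is false, player~2 can make the record valid.}
He always gives the correct $h_t$. The empty position is not good, and whenever
player~1 extends a position that is not good by $e_t$, he can choose $b_t$ so
that the result is not good. So the transcript is not won.

\item \emph{If $\Phi$ is true, player~1 can make the record agree with each valid
record in at most $2N$ rounds.}
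Suppose that $t$ rounds have been played. For \emph{any} transcript $f$ of
length $t$, let $\prog(f)$ be the largest depth of a good position of $f$, and let
\[
\ag(f)=|\{i\leq t\mid H_{s_i}(f_1\cdots f_{i-1})=h_i\text{ and }f_i=c_i\}|.
\]
Give $f$ the mass $\mu(f)=\lambda^{\ag(f)-\prog(f)}$ if it is not won, and mass
$0$ if it is won. Let $W_t$ be the total mass of the transcripts of length $t$.
Then $W_0=1$. We show that player~1 can ensure $W_t\leq5rW_{t-1}$.

By averaging, she can choose $s_t$ so that the sum of $\mu(f)\mu(f')$, over the
ordered pairs of distinct transcripts of length $t-1$ with
$H_{s_t}(f)=H_{s_t}(f')$, is at most $W_{t-1}^2/\lambda^2$. After player~2 has
chosen $h_t$, let $\mathcal{K}$ be the set of transcripts $f$ of length $t-1$ and
positive mass with $H_{s_t}(f)=h_t$. If $\mathcal{K}$ is empty, she moves
arbitrarily. Otherwise let $\Omega$ be its total mass and let $f^*$ be a member
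of largest mass. Then
\[
(\Omega-\mu(f^*))^2\ \leq\ \Omega^2-\Omega\,\mu(f^*)\ \leq\
\Omega^2-\sum_{f\in\mathcal{K}}\mu(f)^2\ \leq\ W_{t-1}^2/\lambda^2,
\]
so $\mathcal{K}\setminus\{f^*\}$ has mass at most $W_{t-1}/\lambda$. She lets
$p_t$ be the index of a deepest good position of $f^*$. This position has depth
less than $N$, as $f^*$ is not won. She chooses $e_t$ so that its extension is
good for both values of $b_t$.

Appending a move to a transcript does not decrease $\prog$, and a won transcript
stays won. So the mass of an extension is at most that of its parent, except
possibly for the extensions $fc_t$ with $f\in\mathcal{K}$, whose mass is at most
$\lambda\mu(f)$. For $f^*c_t$ both $\ag$ and $\prog$ increase by one, so its mass
is at most $\mu(f^*)$. Therefore
\[
W_t\leq4rW_{t-1}+\lambda\cdot W_{t-1}/\lambda\leq5rW_{t-1}.
\]
It follows that $W_r\leq(5r)^r=\lambda^N$. Let $f$ be the transcript of a valid
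record $z'$. It is not won, so $\ag(f)\leq N+\prog(f)\leq2N$. Every round $i$
with $z'_i=z_i$ is counted in $\ag(f)$, and the claim follows.

\item \emph{Reducing the alphabet.}
Let $\beta=\lceil\log|Z|\rceil$, let $\ell$ be a prime between $\kappa\beta$ and
$2\kappa\beta$, and put $\Sigma=\FF_\ell$ and $\rho=r\ell$. Read the $\beta$ bits
of a symbol as the coefficients of a polynomial over $\FF_\ell$, and encode the
symbol by the $\ell$ values of this polynomial. Encodings of distinct symbols
agree in at most $\ell/\kappa$ places. Let $\Valid$ consist of the encodings of
valid records; membership is decidable in polynomial time.

For each round, the writer has a tree of the four choices. Each leaf is followed
by a path of $\ell$ marked vertices that writes the encoding of its symbol, and
these paths merge before the next round. The writer has polynomial size. In
part~3, the written word differs from each word of $\Valid$ in at least
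$(1-2/\kappa)(1-1/\kappa)\rho\geq(1-3/\kappa)\rho$ places.\qedhere
\end{enumerate}
\end{proof}

\subsection{Selectors}\label{sec:sel}

After the debate, player~2 will have to exhibit a word of $\Valid$. A game graph
of polynomial size cannot store this word, so he might use different letters at
different times. The next definition forces him to be consistent, unless he pays
a high price in auxiliary variables.

\begin{definition}[Selectors]
A \emph{selector} for $R$-bit strings, with \emph{cost} $A$, \emph{tolerance} $L$
and \emph{list size} $\Lambda$, consists of:
\begin{enumerate}
\item a set $Y$ of variables with positive integer weights $\wt(y)$;
\item for each $w\in\{0,1\}^R$, a set $Y_w\subseteq Y$ with $\wt(Y_w)\leq A$;
\item for each $T\subseteq Y$ with $\wt(T)\leq LA$, a set
$\List(T)\subseteq\{0,1\}^R$ of size at most $\Lambda$;
\item for each monotone circuit $Q(w,U)$ over the bits of $w$, their negations,
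and further variables with assignment $U$, a monotone circuit $\widehat Q(T,U)$
over $Y$ and these further variables.
\end{enumerate}
The following conditions must hold.
\begin{itemize}
\item[(S1)] If $Y_w\subseteq T$ and $Q(w,U)=1$, then $\widehat Q(T,U)=1$.
\item[(S2)] If $\wt(T)\leq LA$ and $\widehat Q(T,U)=1$, then $Q(w,U)=1$ for some
$w\in\List(T)$.
\end{itemize}
The \emph{time} of the selector is the time needed to compute $Y$, the weights,
$A$ and $\widehat Q$, given $Q$.
\end{definition}

By De Morgan's laws, $Q$ may depend on $w$ through an arbitrary circuit. The
\emph{trivial selector} has one variable $y_w$ of weight $1$ for each string $w$,
with $Y_w=\{y_w\}$ and $\widehat Q=\bigvee_w(y_w\wedge Q(w,U))$. It has cost $1$,
and for every $L$ it has tolerance $L$ with list size $L$. However, its total
weight $\wt(Y)$ is $2^R$, and we need total weight close to $R$.

We reduce the weight by hashing. The idea that a hash value can single out one
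input, and so let a monotone circuit simulate negations, is taken from
Marx~\cite{Marx}. We compute the hash one variable at a time, as in the sum-check
protocol~\cite{LFKN}, repair the remaining failures with an expander
code~\cite{SS}, and compose the construction with itself, in the spirit
of~\cite{AS}. The code comes from the following result.

\begin{lemma}[Capalbo, Reingold, Vadhan and Wigderson~\cite{CRVW}]\label{lem:exp}
There is a constant $\eta\in(0,1)$ such that, for every power of two $J\geq2$,
one can construct in time polynomial in $J$ a family of at most $J/2$ subsets of
$[J]$, called \emph{checks}, with the following property. Every non-empty set of
at most $\eta J$ elements meets some check in exactly one element.
\end{lemma}

Indeed, \cite{CRVW} gives explicit bipartite graphs with $J$ left vertices, $J/2$
right vertices and constant left degree $\Delta$, in which every set $S$ of at
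most $\eta J$ left vertices has at least $\frac34\Delta|S|$ neighbors. The checks
are the neighborhoods of the right vertices.

\begin{lemma}\label{lem:lift}
Let $g\leq q$ be powers of two, and let $t\geq1$ satisfy $g^t\geq2R$. Suppose we
have a selector for $(g\log q)$-bit strings with variables $Y'$, cost $A'$,
tolerance at least $2tL/\eta$, and list size $\Lambda$, where
$q\geq2tg\Lambda^2/\eta$. Then there is a selector for $R$-bit strings with
tolerance $L$, list size $q$, cost $tq^{t-1}A'$ and total weight
$tq^{t-1}\wt(Y')$. Its time is polynomial in $q^t$, in $|Q|$, and in the time of
the given selector on circuits of size $(g\log q)^{O(1)}$.
\end{lemma}
\begin{proof}
We identify the strings of the given selector with the polynomials of degree less
than $g$ over $\FF_q$. Apply Lemma~\ref{lem:exp} with $J=g^t$, and index the
coordinates by $x\in\{0,\ldots,g-1\}^t$. The binary vectors with even parity on
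every check form a linear code of dimension at least $J/2\geq R$. By Gaussian
elimination we find $R$ \emph{message coordinates} on which the codewords take
all $2^R$ values. The construction has five steps.
\begin{enumerate}
\item \emph{Variables.}
A \emph{node} of level $h\in[t]$ is a tuple
$\nu=(s_1,\ldots,s_{h-1};x_{h+1},\ldots,x_t)$ with $s_i\in\FF_q$ and
$0\leq x_i<g$. The set $Y$ contains a copy of $Y'$ for each node, with weights
multiplied by $(q/g)^{t-h}$ at level $h$. There are $q^{h-1}g^{t-h}$ nodes of
level $h$, so the multipliers of each level add up to $q^{t-1}$. For
$T\subseteq Y$, let $T_\nu\subseteq Y'$ be its part in the copy at $\nu$, with the
original weights.

For $w\in\{0,1\}^R$, fix a codeword $(c_x)$ that equals $w$ on the message
coordinates, and let $P_w=\sum_xc_xX_1^{x_1}\cdots X_t^{x_t}$. Let
$f_{w,\nu}\in\FF_q[X_h]$ be the coefficient of
$X_{h+1}^{x_{h+1}}\cdots X_t^{x_t}$ in
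$P_w(s_1,\ldots,s_{h-1},X_h,\ldots,X_t)$. The set $Y_w$ consists of
$Y'_{f_{w,\nu}}$ in the copy at $\nu$, for every $\nu$. The cost and the total
weight are as claimed.

\item \emph{Reading a coordinate.}
A seed $s\in\FF_q^t$ and a coordinate $x$ determine one node $\nu_h(s,x)$ of each
level $h$. For $\tau\in\FF_q$ and $b\in\{0,1\}$, let $O_{s,\tau,x,b}(T)$ be true
iff there are $a_0,\ldots,a_t\in\FF_q$, with $a_t=\tau$ and $a_0=b$, such that
the following holds for every $h$. The circuit that the given selector produces
for the predicate
\[
\text{``$f(s_h)=a_h$, and the coefficient of degree $x_h$ of $f$ is $a_{h-1}$''}
\]
accepts $T_{\nu_h(s,x)}$. This is reachability in a layered graph of width $q$,
so it has a monotone circuit within the claimed bounds.

If $Y_w\subseteq T$ and $\tau=P_w(s)$, then $O_{s,\tau,x,c_x}(T)=1$ for all $x$.
To see this, take $a_h=f_{w,\nu_h(s,x)}(s_h)$ for $h\geq1$ and apply (S1).

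\item \emph{A good seed.}
Let $\wt(T)\leq Ltq^{t-1}A'$, and choose $s$ and $x$ uniformly at random. Each
$\nu_h=\nu_h(s,x)$ is uniform on its level, so
\[
\mathbb{E}\Big[\sum_{h}\wt(T_{\nu_h})\Big]=\wt(T)/q^{t-1}\leq LtA'.
\]
Call a node $\nu$ \emph{light} if $\wt(T_\nu)\leq(2tL/\eta)A'$. By Markov's
inequality, all the $\nu_h$ are light except with probability at most $\eta/2$.
The node $\nu_h$ is independent of $s_h$. Hence the probability that $\nu_h$ is
light and two distinct polynomials of $\List(T_{\nu_h})$ agree at $s_h$ is at
most $\Lambda^2g/q\leq\eta/(2t)$.

So there is a seed $s^*$ such that, for all but $\eta J$ coordinates $x$, every
$\nu_h(s^*,x)$ is light and evaluation at $s^*_h$ is injective on its list. For
such an $x$, (S2) shows that $a_h$ determines $a_{h-1}$ in step~2. Therefore, for
each $\tau$, at most $\eta J$ coordinates $x$ are \emph{ambiguous}, in the sense
that both $O_{s^*,\tau,x,0}(T)$ and $O_{s^*,\tau,x,1}(T)$ are true.

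\item \emph{Removing the ambiguity.}
Fix $s$ and $\tau$, and put $O^0_{x,b}=O_{s,\tau,x,b}$. Let $O^{j+1}_{x,b}$ be
true iff $O^j_{x,b}$ is true and, for every check $\Gamma$ containing $x$, there
are bits $(b_y)_{y\in\Gamma\setminus\{x\}}$ of parity $b$ with all $O^j_{y,b_y}$
true. Keeping track of the running parity gives a monotone circuit of polynomial
size for this condition.

If $O^0_{x,c_x}$ is true for all $x$, where $(c_x)$ is a codeword, then so is
$O^j_{x,c_x}$ for all $j$. On the other hand, an unambiguous coordinate stays
unambiguous, and a coordinate that is the only ambiguous one in some check is
unambiguous at the next stage. By Lemma~\ref{lem:exp}, if at most $\eta J$
coordinates are ambiguous at stage $0$, then none is at stage $J$.

\item \emph{The circuit.}
Let $Q_{s,\tau}$ be obtained from $Q$ by substituting $O^J_{x,1}$ for the bit of
$w$ at each message coordinate $x$, and $O^J_{x,0}$ for its negation. Let
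$E_{s,\tau}$ be the conjunction of $O^J_{x,0}\vee O^J_{x,1}$ over the message
coordinates. Define
\[
\widehat Q=\bigwedge_{s\in\FF_q^t}\ \bigvee_{\tau\in\FF_q}
(E_{s,\tau}\wedge Q_{s,\tau}).
\]
Condition (S1) follows from steps~2 and~4 and monotonicity, with $\tau=P_w(s)$.
For (S2), take the seed $s^*$ of step~3, which depends only on $T$. For each
$\tau$ with $E_{s^*,\tau}(T)=1$, exactly one of $O^J_{x,0}$ and $O^J_{x,1}$ is true
at each message coordinate. These values spell a string $w_\tau$, and
$Q_{s^*,\tau}(T,U)=Q(w_\tau,U)$. Let $\List(T)$ consist of these at most $q$
strings.\qedhere
\end{enumerate}
\end{proof}

\begin{lemma}\label{lem:sel}
Fix $L\geq1$ and $\delta>0$. For all sufficiently large $R$ there is a selector
for $R$-bit strings with tolerance $L$, whose time is polynomial in $R$ and
$|Q|$, and whose cost $A$ is an integer with
$R\leq A\leq\wt(Y)\leq R^{1+\delta}$.
\end{lemma}
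\begin{proof}
We apply Lemma~\ref{lem:lift} twice. It preserves the inequality $A\leq\wt(Y)$.
\begin{enumerate}
\item \emph{Polynomial weight.}
Let $g$ be the least power of two with $g\geq\sqrt{\log R}$. Let
$t=\lceil\log(2R)/\log g\rceil$ and $\Lambda=\lceil2tL/\eta\rceil$, and let $q$ be
the least power of two with $q\geq2tg\Lambda^2/\eta$. Then $q=O(t^3g)$, so for
large $R$ we have
\[
q\leq\log^4R,\qquad q^t\leq(2R)^8\log^4R,\qquad 2^{g\log q}=R^{o(1)}.
\]
Apply Lemma~\ref{lem:lift} to the trivial selector. For any constant tolerance
and large $R$, we obtain a polynomial-time selector with list size at most
$\log^4R$ and total weight at most $R^9$. Its cost is $tq^{t-1}\geq g^t\geq R$,
because $t\geq2$ and $q\geq g^2$ for large $R$.

\item \emph{Almost linear weight.}
Now let $t$ be a constant with $t\geq2$ and $t>8/\delta$. Let $g$ be the least
power of two with $g^t\geq2R$, and let $q$ be the least power of two with
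$q\geq g\log^9R$. Take the selector of part~1 for strings of
$R'=g\log q=R^{1/t+o(1)}$ bits, with the constant tolerance $2tL/\eta$. Its list
size is at most $\log^4R$, so Lemma~\ref{lem:lift} applies for large $R$. The
resulting selector has polynomial time, cost at least $g^{t-1}R'\geq R$, and
total weight at most $tq^{t-1}(R')^9=R^{1+8/t+o(1)}\leq R^{1+\delta}$.\qedhere
\end{enumerate}
\end{proof}

\subsection{The reduction}\label{sec:red}

In the game below, the players write a word, and player~2 must then exhibit a
word of $\Valid$. If the formula is false he reuses the written word, at almost
no cost. If it is true he pays for almost a whole new word. This gives a factor
close to $2$. We nest the construction inside each letter, and every further
level adds almost $1$ to the factor.

\begin{theorem}\label{thm:main}
Fix $\alpha\geq1$ and $\delta>0$, and let $d=\lfloor\alpha\rfloor$. Given a QBF
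$\Phi$ with $N$ variables, one can construct in polynomial time an acyclic labeled
game graph $\G$ with $O(N^{d+\delta})$ propositions, and an integer $m$, such
that $\val(\G)\leq m$ if $\Phi$ is false, and $\val(\G)>\alpha m$ if $\Phi$ is
true. In particular, the $\alpha$-approximate coverage problem is
PSPACE-complete.
\end{theorem}
\begin{proof}
Membership in PSPACE follows from that of the exact
problem~\cite[Theorem~3]{CdAM}. For the reduction we may assume that $N$ is large,
by adding dummy variables. Since $\alpha<d+1$, we can fix an integer
$\kappa\geq4$ with
\begin{equation}\label{eq:kappa}
1+d(1-3/\kappa)>\alpha(1+d/\kappa).
\end{equation}
Take the writer and the set $\Valid\subseteq\Sigma^\rho$ of
Lemma~\ref{lem:debate}. Represent words by strings of
$R=\rho\lceil\log|\Sigma|\rceil$ bits. Take the selector of Lemma~\ref{lem:sel}
with tolerance $L=\kappa+1$ and with $\delta/2$ in place of $\delta$. Let
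$K=\lceil\kappa A/\rho\rceil$. As $A\geq\rho$, we have
\begin{equation}\label{eq:K}
\kappa A\leq K\rho\leq LA.
\end{equation}
The proof has five parts.
\begin{enumerate}
\item \emph{The circuit.}
Introduce a variable for each pair $(i,a)\in[\rho]\times\Sigma$. For a set $U$ of
such pairs, let $Q(w,U)$ state that $w$ represents a word $w_1\cdots w_\rho$ of
$\Valid$ and that $(i,w_i)\in U$ for all $i$. This has a circuit of polynomial
size that is monotone in $U$. Let $C=\widehat Q$. By (S2), $C$ is false when all
its variables are false. By (S1) and $\Valid\neq\emptyset$, it is true when all
are true. We can therefore eliminate all constants from $C$.

An \emph{evaluation} of $C$ is a gadget that starts at the output gate and
descends to a variable. Player~1 chooses an input of each AND gate, and player~2
an input of each OR gate. If an assignment makes $C$ true, player~2 can force the
evaluation to end at a true variable. If it makes $C$ false, player~1 can force
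it to end at a false variable.

\item \emph{The game.}
A \emph{context} of height $j\in\{0,\ldots,d\}$ is a sequence $c$ of $d-j$ pairs
from $[\rho]\times\Sigma$. Each context of height $0$ owns $K$ propositions. Each
context $c$ of height $j\geq1$ owns a set $P_{c,y}$ of $\wt(y)\rho^{j-1}$
propositions for every $y\in Y$. All these propositions are distinct.

We define gadgets $\Show(c)$ and $\Test(c)$. At height $0$, both are a single
vertex labeled by the $K$ propositions of $c$. At height $j\geq1$ they are as
follows.
\begin{enumerate}
\item In $\Show(c)$, for $i=1,\ldots,\rho$ in turn, player~2 chooses $a\in\Sigma$
and the play traverses a copy of $\Show(c\cdot(i,a))$.
\item The gadget $\Test(c)$ has two phases. The \emph{writing phase} is the
writer, with each vertex marked $(i,a)$ replaced by a copy of
$\Test(c\cdot(i,a))$. The \emph{checking phase} is a sequence of
$|Y|+\rho|\Sigma|$ evaluations of $C$. In each of them, the vertex of a variable
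$y\in Y$ is labeled by $P_{c,y}$, and the vertex of a variable $(i,a)$ is replaced
by a copy of $\Show(c\cdot(i,a))$.
\end{enumerate}
Both gadgets use only propositions owned by $c$ or by its extensions. Call the
set covered by a traversal of $\Show(c)$ a \emph{block} of $c$. By induction, a
block of a context of height $j$ has exactly $K\rho^j$ elements.

The game $\G$ is $\Test$ of the empty context, followed by a sink. Let
$m=K\rho^d+dA\rho^{d-1}$. By~\eqref{eq:K}, we have $m\leq K\rho^d(1+d/\kappa)$.

\item \emph{Size.}
Each level multiplies the size by a polynomial, and $d$ is constant, so the
construction takes polynomial time. The number of propositions is
\[
K(\rho|\Sigma|)^d+\sum_{j=1}^d(\rho|\Sigma|)^{d-j}\,\wt(Y)\rho^{j-1}
\ \leq\ (L+d)\,\wt(Y)\,\rho^{d-1}|\Sigma|^d\ \leq\ N^{d+\delta/2+o(1)}.
\]

\item \emph{If $\Phi$ is false, then $\val(\G)\leq m$.}
We show by induction on the height $j$ of $c$ that player~2 can confine the
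coverage in $\Test(c)$ to one block of $c$ and at most $jA\rho^{j-1}$ other
propositions. This is clear for $j=0$.

For $j\geq1$, he plays in the writer so that a word $w\in\Valid$ is written, and
uses the induction hypothesis in the substituted gadgets. The coverage of the
writing phase is then confined to one block $B_i$ of $c\cdot(i,w_i)$ for each
$i$, and at most $(j-1)A\rho^{j-1}$ other propositions. The union of the $B_i$ is
a block of $c$.

By (S1), the assignment $Y_w\cup\{(i,w_i)\mid i\in[\rho]\}$ makes $C$ true. In
the checking phase, he forces each evaluation to end at one of these variables.
At $(i,w_i)$ he traverses $\Show(c\cdot(i,w_i))$ so as to cover exactly $B_i$.
The variables of $Y_w$ contribute at most $A\rho^{j-1}$ propositions in total.
This completes the induction, and the case $j=d$ gives the claim.

\item \emph{If $\Phi$ is true, then $\val(\G)>\alpha m$.}
Put $\xi=1-3/\kappa$. We show by induction on $j$ that player~1 can cover at least
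$K\rho^j(1+j\xi)$ propositions in $\Test(c)$. This is clear for $j=0$.

For $j\geq1$, she plays in the writer so that the written word $w$ differs from
every word of $\Valid$ in at least $\xi\rho$ places, and uses the induction
hypothesis in the substituted gadgets. The writing phase then covers at least
$K\rho^j(1+(j-1)\xi)$ propositions, all owned by the contexts $c\cdot(i,w_i)$ and
their extensions.

In the checking phase she maintains an assignment $(T,U)$, starting from
$T=\emptyset$ and $U=\{(i,w_i)\mid i\in[\rho]\}$. As long as $C(T,U)=0$, she forces
the next evaluation to end at a false variable, and then makes that variable
true. There are as many evaluations as variables, so in the end $C(T,U)=1$. We
distinguish two cases.
\begin{itemize}
\item If $\wt(T)>LA$, then the play has covered more than
$LA\rho^{j-1}\geq K\rho^j$ propositions owned by $c$ itself.
\item Otherwise (S2) gives $w'\in\Valid$ with $(i,w'_i)\in U$ for all $i$. For at
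least $\xi\rho$ indices $i$ we have $w'_i\neq w_i$. For each of them, some
evaluation has ended at $(i,w'_i)$ and covered a block of $c\cdot(i,w'_i)$. These
blocks are disjoint, and each has $K\rho^{j-1}$ elements.
\end{itemize}
In both cases the checking phase covers at least $\xi K\rho^j$ propositions that
the writing phase did not cover. This completes the induction. For $j=d$ we get
$\val(\G)\geq K\rho^d(1+d\xi)$, which exceeds $\alpha m$
by~\eqref{eq:kappa}.\qedhere
\end{enumerate}
\end{proof}

\noindent{\bf Optimality of the exponents.}
Each of Theorems~\ref{thm:upper} and~\ref{thm:main} limits how far the other can
be improved.

\begin{theorem}\label{thm:tight}
Assume that for no $\gamma>0$ can QBFs of length $N$ be decided in
nondeterministic time $2^{O(N^{1-\gamma})}$. Fix $\alpha\geq1$, and let
$d=\lfloor\alpha\rfloor$ and $e>0$.
\begin{enumerate}
\item The $\alpha$-approximate coverage problem can be solved in
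co-nondeterministic time $2^{k^e(\log n)^{O(1)}}$ iff $e\geq1/d$.
\item If $e<d$, then no polynomial-time many-one reduction from QBF to this
problem maps formulas with $N$ variables to games with $O(N^e)$ propositions.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:upper} gives the algorithm for $e\geq1/d$. Suppose there is one
for some $e<1/d$, and choose $\delta>0$ with $e(d+\delta)<1$. Given a QBF of
length $N$, apply Theorem~\ref{thm:main} to its negation and run the algorithm.
There is an accepting run iff the formula is true, and the time is
$2^{N^{e(d+\delta)}(\log N)^{O(1)}}$. This contradicts the assumption. In the same
way, a reduction as in the second claim, followed by the algorithm of
Theorem~\ref{thm:upper}, would give time $2^{O(N^{e/d}\log N)}$ with $e/d<1$.
\end{proof}

\section{The Memory Requirement of Approximate Coverage}

In this section we show that the exponent $1/\lfloor\alpha\rfloor$ also governs
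the memory of player~2, with no complexity assumption. The lower bound nests a
game in which player~2 must repeat the choices of player~1. Fijalkow and
Horn~\cite{FH} used a game of this kind for exact play.

\begin{theorem}\label{thm:memory}
Fix $\alpha\geq1$ and let $d=\lfloor\alpha\rfloor$. In every labeled game graph of
size $n$ and value $m\geq1$, player~2 can hold the coverage to at most $\alpha m$
with $O(m^{1/d}\log n)$ bits of memory. For infinitely many $m$, there is an
acyclic game of value $m$ and size $n=m^{O(1)}$ in which he needs
$\Omega(m^{1/d}\log n)$ bits to do so.
\end{theorem}
\begin{proof}
The upper bound is the second claim of Theorem~\ref{thm:upper}. For the lower
bound, fix $\theta>0$ with $1+d(1-\theta)>\alpha$.
\begin{enumerate}
\item \emph{The game.}
Let $\rho$ be a large integer, $\Sigma=[\rho]$ and $K=1$. Define contexts and the
gadgets $\Show(c)$ as in the proof of Theorem~\ref{thm:main}, with propositions
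only at height $0$. At height $0$, let $\Echo(c)=\Show(c)$. At height $j\geq1$,
the gadget $\Echo(c)$ is as follows. For $i=1,\ldots,\rho$ in turn, player~1
chooses $w_i\in\Sigma$ and the play traverses $\Echo(c\cdot(i,w_i))$. After that
it traverses $\Show(c)$.

The game is $\Echo$ of the empty context, followed by a sink, and it has size
$\rho^{O(d)}$. Every play covers a block of the empty context. By repeating the
choices of player~1, player~2 can ensure that nothing else is covered. So the
value is $m=\rho^d$.

\item \emph{Strategies with little memory.}
Fix a strategy of player~2 with $M<\rho^{\theta\rho}/2^\rho$ memory states. We show
by induction on the height $j$ that, from any memory state, player~1 can cover at
least $\rho^j(1+j(1-\theta))$ propositions in $\Echo(c)$ against this strategy.
This is clear for $j=0$.

Let $j\geq1$. Player~1 has no choices in the final $\Show(c)$. Hence the word of
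$\rho$ letters that player~2 chooses at its top level depends only on his memory
state at its entry, and at most $M$ words are possible. Each of them agrees in at
least $\theta\rho$ places with at most $2^\rho\rho^{\rho-\theta\rho}$ words. So
some $w\in\Sigma^\rho$ differs from all of them in more than $(1-\theta)\rho$
places.

Player~1 chooses the letters of $w$, and by induction covers at least
$\rho^j(1+(j-1)(1-\theta))$ propositions before $\Show(c)$. Each place where
player~2 then deviates from $w$ adds $\rho^{j-1}$ new propositions. This
completes the induction.
\end{enumerate}
For $j=d$ the coverage exceeds $\alpha m$. So player~2 needs at least
$\theta\rho\log\rho-\rho=\Omega(m^{1/d}\log n)$ bits.
\end{proof}

\section{Extensions}

We close with two further consequences of Theorems~\ref{thm:upper}
and~\ref{thm:main}.

\paragraph{Bounded Time and Re-initialization.}
In the bounded time version of the problem, only the propositions covered in the
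first $h$ steps count, where $h$ is part of the input. A game is
\emph{controllably recurrent} if player~1 can force a return to $v_{\init}$ from
every reachable vertex. For such games, \cite[Theorem~8]{CdAM} shows that the
exact bounded time problem is NP-hard, coNP-hard and in PSPACE. The algorithm of
Theorem~\ref{thm:upper} and the reduction of Theorem~\ref{thm:main} both carry
over to this setting. Hence so do PSPACE-completeness, for every constant
$\alpha\geq1$, and Theorem~\ref{thm:tight}, under its assumption.

For the reduction, take the acyclic game of Theorem~\ref{thm:main}, with vertex
set $V$. Replace the loop at the sink by a path through $|V|$ new unlabeled
vertices back to $v_{\init}$, and let $h=|V|$. Every play returns to $v_{\init}$.
Within $h$ steps it completes its first traversal of the original game and does
not start a second one, so the value is unchanged. For the algorithm, if
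$h\geq k|V|$ then the time bound does not affect the
value~\cite[proof of Theorem~3]{CdAM}. Otherwise we add a step counter to the
vertices and move to an unlabeled sink after $h$ steps. This gives a game of
polynomial size with the same propositions.

\paragraph{Growing Factors.}
Taking $d=D=\lceil\log(k+1)\rceil$ in Theorem~\ref{thm:upper} shows that the
factor $\lceil\log(k+1)\rceil$ can be achieved in co-nondeterministic time
$n^{O(\log k)}$. More generally, suppose that $\alpha=\alpha(k)$ tends to
infinity. Then Theorem~\ref{thm:upper} applies with any constant $d$ once $k$ is
large, and games with bounded $k$ can be solved exactly in polynomial
time~\cite[Theorem~9]{CdAM}. The problem is thus solvable in co-nondeterministic
time $2^{O(n^\gamma)}$ for every $\gamma>0$. Consequently, PSPACE-hardness under
polynomial-time many-one reductions does not extend to any such factor, unless
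every language in PSPACE can be decided in nondeterministic time
$2^{O(N^\gamma)}$ on inputs of length $N$, for every $\gamma>0$.

\begin{thebibliography}{99}

\bibitem{AS}
S.~Arora and S.~Safra.
\newblock Probabilistic checking of proofs: A new characterization of NP.
\newblock {\em J. ACM}, 45(1):70--122, 1998.

\bibitem{BS}
J.~L. Bentley and J.~B. Saxe.
\newblock Decomposable searching problems I: Static-to-dynamic transformation.
\newblock {\em J. Algorithms}, 1(4):301--358, 1980.

\bibitem{Bose}
S.~Bose, N.~Fijalkow, D.~Hausmann, F.~Horn, S.~Paul, S.~Schewe, and
T.~Zhanabekova.
\newblock Generalised reachability games.
\newblock arXiv:2607.14199, 2026.

\bibitem{BE}
M.~Braverman and K.~Efremenko.
\newblock List and unique coding for interactive communication in the presence
of adversarial noise.
\newblock In {\em FOCS}, 2014.

\bibitem{BR}
M.~Braverman and A.~Rao.
\newblock Towards coding for maximum errors in interactive communication.
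\newblock In {\em STOC}, 2011.

\bibitem{CRVW}
M.~Capalbo, O.~Reingold, S.~Vadhan, and A.~Wigderson.
\newblock Randomness conductors and constant-degree lossless expanders.
\newblock In {\em STOC}, 2002.

\bibitem{CdAM}
K.~Chatterjee, L.~de~Alfaro, and R.~Majumdar.
\newblock The complexity of coverage.
\newblock arXiv:0804.4525, 2008. Theorem numbers refer to this version.

\bibitem{CP}
C.~Chekuri and M.~P\'al.
\newblock A recursive greedy algorithm for walks in directed graphs.
\newblock In {\em FOCS}, 2005.

\bibitem{CFLS}
A.~Condon, J.~Feigenbaum, C.~Lund, and P.~Shor.
\newblock Probabilistically checkable debate systems and approximation
algorithms for PSPACE-hard functions.
\newblock In {\em STOC}, 1993.

\bibitem{Drucker}
A.~Drucker.
\newblock Efficient probabilistically checkable debates.
\newblock In {\em APPROX-RANDOM}, 2011.

\bibitem{FH}
N.~Fijalkow and F.~Horn.
\newblock The surprising complexity of generalized reachability games.
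\newblock arXiv:1010.2420, 2010.

\bibitem{GH}
M.~Ghaffari and B.~Haeupler.
\newblock Optimal error rates for interactive coding II: Efficiency and list
decoding.
\newblock In {\em FOCS}, 2014.

\bibitem{HK}
E.~Halperin and R.~Krauthgamer.
\newblock Polylogarithmic inapproximability.
\newblock In {\em STOC}, 2003.

\bibitem{LFKN}
C.~Lund, L.~Fortnow, H.~Karloff, and N.~Nisan.
\newblock Algebraic methods for interactive proof systems.
\newblock {\em J. ACM}, 39(4):859--868, 1992.

\bibitem{Marx}
D.~Marx.
\newblock Completely inapproximable monotone and antimonotone parameterized
problems.
\newblock {\em J. Comput. Syst. Sci.}, 79(1):144--151, 2013.

\bibitem{Schulman}
L.~J. Schulman.
\newblock Communication on noisy channels: A coding theorem for computation.
\newblock In {\em FOCS}, 1992.

\bibitem{SS}
M.~Sipser and D.~A. Spielman.
\newblock Expander codes.
\newblock {\em IEEE Trans. Inform. Theory}, 42(6):1710--1722, 1996.

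\bibitem{Wang}
F.~Wang, J.-H. Wu, S.~Schewe, and C.-H. Huang.
\newblock Coverage games for testing nondeterministic systems.
\newblock arXiv:1312.6201, 2013.

\end{thebibliography}

\end{document}
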